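# Safe Reinforcement Learning on the Constraint Manifold Without a Rank Assumption: Input Limits, Disturbances, and Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ATACOM controller turns the actions of a learning agent into motions tangent to a constraint manifold. Its safety theorem, due to Liu, Bou-Ammar, Peters and Tateo, requires linearly independent active constraints, holds in continuous time, and does not enforce actuator limits. We saturate the controller on a compact convex input set, in the metric of its own tangent space. For Lipschitz dynamics and constraint gradients, a compact operating region, and positive initial slacks, we prove safety and exponential decay of the residual under an inward condition: some admissible input strictly increases all vanishing slacks. Any number of constraints may be active. On the manifold, this condition is necessary for any controller to follow a gradual tightening of the constraints. The unsaturated controller is safe under an additional constant-rank condition, and can otherwise blow up in finite time. Finally, we prove zero violation under sampling and bounded disturbances. This result assumes bounded actions, slack functions with a linear lower bound, the inward condition for the worst disturbance, and a drift margin and initial clearance proportional to the sampling period.

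**Index Terms:** Safe Reinforcement Learning, Constraint Manifold, Input Constraints, Sampled-Data Control

## I. Introduction

A robot that learns on hardware must respect its constraints whatever actions the learner proposes. Acting on the TAngent Space of the COnstraint Manifold (ATACOM) [1], [2] does this by attaching a slack variable to each inequality. An action is then read as a tangent direction of the resulting manifold.

The main guarantee, [1, Theorem 3], states that nearby trajectories approach this manifold. It assumes that the input gradients of the active constraints are linearly independent. This excludes a planar robot touching three obstacles, duplicated constraints, and even an octahedral workspace. The theorem also assumes that an admissible input exists, but the controller need not select one. Under disturbances, [1, Theorem 5] bounds the violation without excluding it. Discrete time is left open in [1].

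This paper strengthens the theorem as follows. Throughout, the data are Lipschitz, the operating region is compact, and the initial slacks are positive.

1. **Safety without a rank assumption (Theorem 1).** We define a saturation that changes the ATACOM output only when it leaves a compact convex input set. Under the inward condition, the closed loop exists for all time, the slacks stay positive, and the residual decays exponentially. Every admissible, strictly safe trajectory remains available to the agent.
2. **Necessity (Theorem 2).** If any admissible inputs can follow a small exponential tightening of the constraints from every safe state, then saturated ATACOM can follow one under all actions. Both properties are equivalent to the inward condition on the manifold.
3. **The original formula (Theorem 3).** Its gain is locally bounded exactly under a constant-rank condition, which together with the inward condition gives safety. An explicit example shows that the inward condition alone does not suffice without saturation.
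4. **Sampling and disturbances (Theorem 4).** Suppose that actions are bounded, the slack functions have a linear lower bound, and the inward condition holds for the worst disturbance. Then a drift margin and initial clearance proportional to the sampling period give zero violation at all times. This order is optimal for the scheme.

Section II reviews related work and Section III fixes the setting. Section IV contains the continuous-time results, Section V treats the sampled controller, and Section VI discusses limitations.

## II. Related Work

ATACOM was proposed in [2] and analyzed in [1]. Recent extensions keep the rank assumption. Guo et al. [3] use it to prove multi-agent safety in continuous time, and they list time discretization among the causes of their observed violations. Magliano et al. [4] adopt it for directional constraints. To our knowledge, no earlier safety theorem for this controller covers dependent active constraints, saturation, or sampling.

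For control barrier functions (CBFs), strict feasibility is already known to yield some safe controller. The usual quadratic program can fail to be locally Lipschitz [5], while a different convex minimization gives a smooth controller [6]. The explicit formulas of [7] cover independent normals, mirrored pairs, and two constraints. Sampling margins proportional to the period appear in [8]. These results impose a barrier inequality on each constraint. ATACOM need not satisfy such inequalities when the rank drops (Example 2), so they do not apply to it.

Several of our tools come from optimization. The inward condition is a control version of the Mangasarian–Fromovitz qualification [9], and the constant-rank condition is Janin's [10]. Scaled projections with exponential decay of a residual appear in barrier-projection methods [11]. Our change of slack coordinates is the Legendre transform used for affine scaling and Hessian gradient flows [12], [13]. We combine it with state-dependent weights built from an inward input, which accommodates drift, nonconvex constraints, and arbitrary actions. Lemma 4 is a regularized form of a theorem of Ben-Tal and Teboulle [14].

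## III. Preliminaries and Problem Statement

**a) Notation.** Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\dagger$ denotes the pseudoinverse. We write $J_i$ for row $i$ of $J$ and $J_I$ for the rows indexed by $I$. In examples, $\chi$ is a smooth function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Its only purpose is to make $[-2,2]$ invariant.

**b) Constraint Manifold.** The state is $s\in\mathcal S\subset\mathbb R^S$, the input is $u\in\mathbb R^U$, and the admissible inputs form a set $\mathcal U$. The safe set is $\mathcal C=\{s\in\mathcal S:k(s)\le0\}$, where $k:\mathbb R^S\to\mathbb R^K$ has Jacobian $J_k$. Following [1], we add slacks $\mu$ with a virtual input $\nu$:

$$\dot s=f(s)+G(s)u,\qquad \dot\mu=A(\mu)\nu,\qquad A(\mu)=\operatorname{diag}(\alpha_i(\mu_i)).\tag{1}$$

**Assumption 1.** The maps $f$, $G$ and $J_k$ are locally Lipschitz on $\mathbb R^S$. Each $\alpha_i$ is locally Lipschitz and strictly increasing on $[0,\infty)$, with $\alpha_i(0)=0$. The set $\mathcal S$ is closed and positively invariant under bounded inputs; $\mathcal S=\mathbb R^S$ is allowed. The set $\mathcal U$ is nonempty, compact and convex.

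In [1], $k$ is only assumed to be $C^1$, but the form of LaSalle's principle used there requires a locally Lipschitz closed loop.

For $x=(s,\mu)$ in $\mathcal D=\mathcal S\times[0,\infty)^K$, the *residual* is $c(x)=k(s)+\mu$. The *constraint manifold* is $\mathcal M=\{x\in\mathcal D:c(x)=0\}$, and the *active set* is $I(x)=\{i:\mu_i=0\}$. Fix $\lambda>0$ and put

$$J=J_kG,\qquad \psi=J_kf,\qquad g=\psi+\lambda c,\qquad J_u=[\,J\;\;A\,].$$

Then $\dot c=-\lambda c$ holds exactly when

$$g+Ju+A\nu=0.\tag{2}$$

Let the columns of $B$ be an orthonormal basis of $\ker J_u$. The ATACOM controller [1, Eq. (12)] maps an action $a\in\mathbb R^U$ to

$$(u^*,\nu^*)=-J_u^\dagger g+Ba.\tag{3}$$

The rank assumption [1, Assumption 4] asks that $J_{I(x)}$ have independent rows at every $x\in\mathcal M$.

**c) Problem Statement.** We work on a region

$$\Omega=\{x\in\mathcal D:c(x)\in\mathcal B\},\qquad \Omega^+=\{x\in\Omega:\mu>0\}.\tag{4}$$

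**Assumption 2.** The region $\Omega$ is nonempty and compact, and $\theta\mathcal B\subset\mathcal B$ for all $\theta\in[0,1]$.

When compact, $\mathcal M$ and the sets $\Omega_\eta=\{x\in\mathcal D:\frac12\|c\|^2\le\eta\}$ of [1] are such regions. An *action signal* is any measurable, locally bounded function $a:[0,\infty)\to\mathbb R^U$. This includes every sample path of a stochastic policy whose actions are held for a fixed period.

While $\mu>0$, the matrix $J_u$ has full row rank and the residual decays exponentially. The problem is to show that no slack reaches zero. In [1, Lemma 1] this follows from a bound on $\nu$. Without the rank assumption, no such bound is available.

## IV. Methods

We first define the saturated controller and the condition that replaces the rank assumption. We then prove safety and necessity, and finally return to the unsaturated formula.

### A. Saturation on the Tangent Space

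For $\mu>0$, define

$$E=\begin{bmatrix}\mathbb I\\-A^{-1}J\end{bmatrix},\qquad H=E^\top E=\mathbb I+J^\top A^{-2}J,\qquad R=H^{-1}J^\top A^{-2}.\tag{5}$$

We use $B=EH^{-1/2}$, the orthonormal basis whose upper block is symmetric positive definite. It is the basis selected by [1, Algorithm 3] with the reference frame suggested there. The solutions of (2) are the vectors

$$v(u)=\big(u,\,-A^{-1}(g+Ju)\big).$$

The one of least norm has $u=-Rg$, so (3) equals $v(u^*)$ with

$$u^*=-Rg+H^{-1/2}a.\tag{6}$$

**Definition 1.** The *saturated controller* is

$$(u,\nu)=v(u),\qquad u=\arg\min_{u'\in\mathcal U}\,(u'-u^*)^\top H(u'-u^*).\tag{7}$$

It is defined whenever $\mu>0$, and it equals (3) when $u^*\in\mathcal U$. For $a=0$ it solves the constrained least-norm problem written in [1, Sec. VIII-A], whose closed loop is not analyzed there.

**Lemma 1.** The input (7) minimizes $\|v(u')-Ba\|$ over $u'\in\mathcal U$. It is locally Lipschitz in $(s,\mu,a)$ on $\{\mu>0\}$.

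*Proof.* The vector $v(u')-v(u^*)=E(u'-u^*)$ lies in $\ker J_u$. The vector $v(u^*)-Ba=-J_u^\dagger g$ is orthogonal to that kernel. Hence

$$\|v(u')-Ba\|^2=(u'-u^*)^\top H(u'-u^*)+\|J_u^\dagger g\|^2,$$

which proves the first claim.

Both $H$ and $p=Hu^*$ are locally Lipschitz. Let $u_1,u_2$ be the minimizers for $(H_1,p_1)$ and $(H_2,p_2)$. Adding their optimality conditions gives

$$(H_1u_1-p_1-H_2u_2+p_2)^\top(u_1-u_2)\le0.$$

Since $H_1\succeq\mathbb I$, it follows that $\|u_1-u_2\|\le\|p_1-p_2\|+\|H_1-H_2\|\,\|u_2\|$. ∎

**Example 1.** The metric in (7) matters. Take one constraint with $g=9/2$ and $J=[4\;\;1]$ near the boundary, and let $\mathcal U=[-1,1]^2$ and $c=0$. The input $(-1,-1)$ gives $\dot k=-1/2$. For $a=0$, however, $u^*=-\frac92(4,1)/(17+\alpha^2)$. Clipping its coordinates gives $\dot k\ge\frac12-\frac9{34}>0$, so the state runs into the boundary.

### B. The Inward Condition

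**Definition 2.** A point $x\in\mathcal D$ is *inward* if some $\bar u\in\mathcal U$ satisfies $g_i(x)+J_i(s)\bar u<0$ for all $i\in I(x)$.

**Assumption 3.** Every point of $\Omega$ is inward.

*Remark 1.* An input that works at $x$ also works at nearby points $x'$, because $I(x')\subset I(x)$. The inward points therefore form an open subset of $\mathcal D$. If some $\Omega_{\eta_0}$ with $\eta_0>0$ is compact and $\mathcal M$ is inward, then $\Omega_\eta$ is inward for all small $\eta>0$.

If the active rows are independent throughout $\Omega$, we can solve $J_{I(x)}\bar u=-g_{I(x)}-\mathbf 1$ at each point. By compactness, finitely many such inputs suffice. Thus independence implies Assumption 3 once $\mathcal U$ contains a large enough ball about the origin. The converse fails.

**Example 2.** Let $\mathcal S=[-2,2]^2$, $\mathcal U=[-2,2]$, $k(z)=-z$, $\alpha_i(r)=r$, and

$$\dot z_1=-\chi(z_1)(u+1),\qquad \dot z_2=-\chi(z_2)(u-1).$$

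The input $\bar u=-2$ shows that $\mathcal M$ is inward, although two constraints are active at $z=0$ and there is one input. On $\mathcal M$, at $z_1=z_2=r\le1$, the action $a=0$ gives $u=0$, $\dot k_1=1$ and $\nu_1=-1/r$. So $\nu$ is unbounded, and a constraint can be approached at unit speed arbitrarily close to its boundary.

*Remark 2.* The region in [1, Theorem 3] needs a correction when $K\ge2$. That theorem allows any $\Omega_\eta$ with $\eta$ below the values of $\frac12\|c\|^2$ on a singular set contained in $\{\mu=0\}$. Take $\dot s=(4-s^2)u$ on $[-2,2]$ and $k=(1-s^2,\;s-5)$. Its hypotheses hold, and $\eta=1$ is allowed because $\frac12\|c\|^2\ge\frac92$ when $\mu=0$.

At $s=0$ and $\mu=(0,5)$, we have $c=(1,0)$ and the first row of $J_u$ vanishes. With zero action, this is an equilibrium in $\Omega_1\setminus\mathcal M$. We therefore read that theorem on regions where $J_u$ has full row rank, which holds for small $\eta$ under its assumptions.

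### C. Safety Without a Rank Assumption

The proof uses a weighted sum of transformed slacks. The weights come from an inward input, which the controller does not need to know. Assumptions 1–3 hold throughout this subsection.

**Lemma 2.** There are $\delta,\kappa>0$ and a Lipschitz map $\bar u:\Omega\to\mathcal U$ such that the Lipschitz functions

$$w_i(x)=-g_i(x)-J_i(s)\bar u(x)+\kappa\,\alpha_i(\mu_i)\tag{8}$$

satisfy $w_i\ge2\delta$ on $\Omega$ for all $i$.

*Proof.* Fix $x\in\Omega$ and take the input from Definition 2. For large $\kappa$, all $K$ expressions (8) are positive at $x$, and hence on a neighborhood of $x$. Cover $\Omega$ by finitely many such neighborhoods and take the largest $\kappa$. Combine the inputs by a Lipschitz partition of unity. The result lies in $\mathcal U$ by convexity. Since (8) is affine in $\bar u$, each $w_i$ is positive, and compactness gives $\delta$. ∎

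Let $\bar\mu>0$ bound all slacks on $\Omega$, and let $L$ be a common Lipschitz constant of the $\alpha_i$ on $[0,\bar\mu]$. We include a *margin* $\sigma\in[0,\delta]$, which will be zero until Section V. Define

$$y_i(r)=\frac1{L\alpha_i(\bar\mu)}+\int_r^{\bar\mu}\frac{d\rho}{\alpha_i(\rho)^2},\qquad W_\sigma(x)=\sum_i\big(w_i(x)-\sigma\big)\,y_i(\mu_i).\tag{9}$$

Since $\alpha_i'\le L$ almost everywhere, $Ly_i(r)\ge1/\alpha_i(r)\ge1/(Lr)$. Writing $\alpha_i$ for $\alpha_i(\mu_i)$ and $\mu_{\min}=\min_i\mu_i$, we obtain

$$1+\frac1{\mu_{\min}}+\sum_i\frac1{\alpha_i}\le CW_\sigma\qquad\text{on }\Omega^+.\tag{10}$$

Here and below, $C$ denotes a constant that may change from line to line. It depends on the problem data but not on $x$, $a$ or $\sigma$.

**Lemma 3.** Fix $M$, and let $\mathcal U'$ be a closed convex set with $\mathcal U\subset\mathcal U'\subset\{\|u\|\le M\}$. At $x\in\Omega^+$, let $v=(u,\nu)$ be the output of (7), computed with $\mathcal U'$ and $g+\sigma\mathbf 1$ in place of $\mathcal U$ and $g$. Then

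$$-\sum_i(w_i-\sigma)\frac{\nu_i}{\alpha_i}\le-\frac12\|v\|^2+C(1+\|a\|)W_\sigma,\tag{11}$$

where $C$ depends on $M$ but not otherwise on $\mathcal U'$.

*Proof.* Let $\bar v=v(\bar u(x))$, also computed with $g+\sigma\mathbf 1$. By (8), its slack components are $(w_i-\sigma)/\alpha_i-\kappa$. With $q=(\bar u(x),-\kappa\mathbf 1)$, this gives

$$-\sum_i(w_i-\sigma)\frac{\nu_i}{\alpha_i}=-v^\top\bar v+v^\top q.$$

By Lemma 1, $v$ is the Euclidean projection of $Ba$ onto the convex set $v(\mathcal U')$, which contains $\bar v$. Thus $(v-Ba)^\top(\bar v-v)\ge0$, and so

$$-v^\top\bar v\le-\|v\|^2+\|a\|\,\|\bar v-v\|.$$

By (10), $\|\bar v-v\|\le2M\|E\|\le CW_\sigma$. Also,

$$v^\top q\le\tfrac12\|v\|^2+\tfrac12(M^2+K\kappa^2)\le\tfrac12\|v\|^2+CW_\sigma.$$

Adding these estimates proves (11). ∎

**Theorem 1.** Under Assumptions 1–3, for every $x_0\in\Omega^+$ and every action signal, system (1) with controller (7) has a unique solution on $[0,\infty)$. It stays in $\Omega^+$, uses inputs in $\mathcal U$, and satisfies

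$$c(x(t))=e^{-\lambda t}c(x_0),\tag{12}$$

$$\mu_{\min}(t)\ge\frac1{CW_0(x_0)}\exp\Big(-C\int_0^t(1+\|a(\tau)\|)\,d\tau\Big).\tag{13}$$

In particular, $x(t)$ approaches $\mathcal M$, and $k(s(t))<e^{-\lambda t}c(x_0)$ for all $t$.

Conversely, every measurable input with values in $\mathcal U$ whose trajectory from $s(0)$ satisfies this strict inequality for all $t$ is produced by some action signal.

*Proof.* By Lemma 1 and Carathéodory's theorem, there is a unique maximal solution in $\mathbb R^S\times(0,\infty)^K$, defined on some $[0,T)$. Equation (2) gives (12). Assumptions 1 and 2 then give $x(t)\in\Omega^+$.

Both $\dot s=f+Gu$ and $\dot\mu=-g-Ju$ are bounded, because $\Omega$ and $\mathcal U$ are compact. Hence $w_i(x(t))$ is Lipschitz in $t$, and $|\dot w_i|\le Cw_i$ almost everywhere since $w_i\ge2\delta$. Moreover, $\frac d{dt}y_i(\mu_i)=-\nu_i/\alpha_i$. Lemma 3 yields

$$\dot W_0=\sum_i\dot w_iy_i-\sum_iw_i\frac{\nu_i}{\alpha_i}\le C(1+\|a\|)W_0.$$

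Grönwall's inequality and (10) give (13). If $T$ were finite, the solution would stay in a compact subset of $\{\mu>0\}$ and could be continued. Therefore $T=\infty$. Every limit point of $x(t)$ lies in $\mathcal M$ by (12), and compactness gives convergence to $\mathcal M$.

For the converse, put $\mu(t)=e^{-\lambda t}c(x_0)-k(s(t))>0$ and $a=H^{1/2}(u+Rg)$. This signal is measurable and locally bounded. By (6) it gives $u^*=u\in\mathcal U$, so (7) returns $u$. ∎

*Remark 3.* From a strictly safe state, choose $\mu(0)=-k(s(0))$ and $\Omega=\mathcal M$. If $\mathcal M$ is compact and inward, the closed-loop trajectories are then exactly the admissible trajectories with $k(s(t))<0$ for all $t$.

### D. Necessity of the Inward Condition

The inward condition cannot be weakened if the controller is to tolerate a small, gradual tightening of the constraints. For $0<\tau\le\varepsilon$, consider the requirement

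$$k_i(s(t))\le(\varepsilon+\tau)e^{-\lambda t}-\varepsilon\qquad\text{for all }i\text{ and }t\ge0.\tag{14}$$

**Theorem 2.** Let Assumption 1 hold, let $\mathcal C\neq\emptyset$, and let $\Omega_{\eta_0}$ be compact for some $\eta_0>0$. The following are equivalent.

(a) Every point of $\mathcal M$ is inward.

(b) There is $\varepsilon>0$ with the following property. For all $s_0\in\mathcal C$ and $\tau\in(0,\varepsilon]$, controller (7) for the constraints $k+\varepsilon\mathbf 1$, started at $(s_0,\tau\mathbf 1-k(s_0))$, achieves (14) under every action signal.

(c) There is $\varepsilon>0$ such that, for all $s_0\in\mathcal C$ and $\tau\in(0,\varepsilon]$, some measurable input with values in $\mathcal U$ achieves (14) from $s_0$.

*Proof.* Assume (a). By Remark 1, some $\Omega_\eta$ with $0<\eta\le\eta_0$ is inward. On this set, Lemma 2 gives $g_i+J_i\bar u\le-2\delta$ whenever $\mu_i=0$. Choose $\varepsilon>0$ with $\lambda\varepsilon<2\delta$ and $9K\varepsilon^2/2\le\eta$.

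The tightened problem has residual $c+\varepsilon\mathbf 1$, and $g$ becomes $g+\lambda\varepsilon\mathbf 1$. Its region $\{x\in\mathcal D:\|c+\varepsilon\mathbf 1\|_\infty\le2\varepsilon\}$ lies in $\Omega_\eta$, so it is compact and inward for that problem. The initial residual is $(\varepsilon+\tau)\mathbf 1$, and Theorem 1 gives (b). Clearly (b) implies (c).

Now suppose that $x=(s_0,-k(s_0))\in\mathcal M$ is not inward. For any admissible input, the average $\bar u_t=t^{-1}\int_0^tu$ lies in $\mathcal U$. For small $t$, uniformly over inputs,

$$k_i(s(t))\ge t\big(\psi_i(s_0)+J_i(s_0)\bar u_t\big)-Ct^2,\qquad i\in I(x).$$

At least one bracket is nonnegative, so $\max_ik_i(s(t))\ge-Ct^2$. Applying (c) with $\tau=t^2$ would give $\varepsilon(1-e^{-\lambda t})\le(C+1)t^2$. This fails for small $t$, so (c) implies (a). ∎

### E. The Unsaturated Controller

We now determine when the original formula (3) has a bounded gain.

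**Definition 3.** The *constant-rank condition* holds at $x=(s,\mu)\in\mathcal D$ if, for every $I\subset I(x)$, the rank of $J_I$ is constant near $s$ in $\mathcal S$.

It holds when the active rows are independent. It also holds when $J$ is constant, however many constraints are active.

**Lemma 4.** Let $N$ be a finite index set and let $d_i>0$. The minimizer of

$$F_N(u)=\|u\|^2+\sum_{i\in N}d_i(J_iu-b_i)^2$$

is a convex combination of the points $J_I^\dagger b_I$, where $I\subset N$ and $J_I$ has independent rows. The empty set contributes the point $0$.

*Proof.* We prove the same conclusion for the minimizer of $F_{N'}$ on $\mathcal A_I=\{u:J_Iu=b_I\}$, where $J_I$ has independent rows and $N'\subset N\setminus I$. We use induction on $|N'|$. For $N'=\emptyset$ the minimizer is $J_I^\dagger b_I$.

Otherwise pick $j\in N'$. If $J_j$ lies in the row span of $J_I$, its term is constant on $\mathcal A_I$ and can be dropped. If not, let $u^0$ and $u^1$ minimize $F_{N'\setminus\{j\}}$ on $\mathcal A_I$ and on $\mathcal A_{I\cup\{j\}}$, respectively. In the Euclidean metric given by the quadratic part of $F_{N'\setminus\{j\}}$, we have on $\mathcal A_I$

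$$F_{N'}(u)=\text{const}+\operatorname{dist}(u,u^0)^2+d\,\operatorname{dist}(u,\mathcal A_{I\cup\{j\}})^2$$

for some $d>0$. Here $u^1$ is the orthogonal projection of $u^0$ onto $\mathcal A_{I\cup\{j\}}$. The minimizer therefore lies on the segment $[u^0,u^1]$, and the induction hypothesis applies to both endpoints. ∎

**Theorem 3.** Let Assumption 1 hold.

(a) The gain $R$ is bounded on the points with $\mu>0$ in some neighborhood of $x^*$ in $\mathcal D$ if and only if the constant-rank condition holds at $x^*$.

(b) Suppose that Assumption 2 holds, that Assumption 3 holds for some compact convex $\mathcal U$, and that the constant-rank condition holds throughout $\Omega$. Then, for every $x_0\in\Omega^+$ and every action signal, the unsaturated controller (3) has a unique solution on $[0,\infty)$. It satisfies $\mu>0$, (12), and $\|u^*\|\le C+\|a\|$.

*Proof.* For a vector $b$, the point $Rb$ minimizes $F_{\{1,\dots,K\}}$ with $d_i=\alpha_i^{-2}$. Put $N=I(x^*)$.

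Assume the constant-rank condition. For $I\subset N$, the rows of $J_I$ are independent at a point near $s^*$ exactly when they are independent at $s^*$. The corresponding pseudoinverses are therefore bounded near $s^*$. By Lemma 4, the minimizer $\hat u$ of $F_N$ is bounded for $\|b\|\le1$. Strong convexity and the optimality of $Rb$ give

$$\|Rb-\hat u\|^2\le F_N(Rb)-F_N(\hat u)\le\sum_{i\notin N}\alpha_i^{-2}(J_i\hat u-b_i)^2.$$

The right side is bounded near $x^*$, so $R$ is bounded.

If the condition fails, lower semicontinuity of the rank gives a set $I\subset N$ and points $s_n\to s^*$ in $\mathcal S$ such that the rows of $J_I$ are independent at each $s_n$ but dependent at $s^*$. Choose unit vectors $b_I^n$ with $\rho_n=\|J_I(s_n)^\top b_I^n\|\to0$, and extend them by zero to vectors $b^n$.

Set $\mu_i=\mu_i^*+1/n$ for $i\notin I$ and $\mu_i=r$ for $i\in I$. For fixed $n$, testing with $J_I^\dagger b_I^n$ shows that the minimum value stays bounded as $r\to0$. Hence $J_IRb^n\to b_I^n$. For some $r\le1/n$ we thus have

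$$\tfrac12\le(b_I^n)^\top J_IRb^n\le\rho_n\|R\|.$$

So $R$ is unbounded near $x^*$, which proves (a).

For (b), compactness and (a) bound $R$ on $\Omega^+$. Equation (6) and $H\succeq\mathbb I$ give $\|u^*\|\le C+\|a\|$. On any finite time interval, choose a ball that contains $\mathcal U$ and all these values. For that ball, (7) coincides with (3), and Theorem 1 applies. ∎

By Remarks 1 and 2, part (b) contains the full-rank case of [1, Theorem 3] for positive initial slacks. For convex constraints the region can be arbitrarily large.

**Corollary 1.** Let Assumption 1 hold with $\mathcal S=\mathbb R^S$, and let $G$ have rank $S$ everywhere. Suppose that each $k_i$ is convex, that $\mathcal C$ is bounded, and that $k(\bar s)<0$ for some $\bar s$. Then Theorem 1 applies on any $\Omega_\eta$ once $\mathcal U$ contains a large enough ball about the origin. If, in addition, $k$ is affine and $G$ is constant, Theorem 3(b) applies from every initial point with $\mu>0$.

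*Proof.* The convex function $\max_ik_i$ has a nonempty bounded sublevel set, so all its sublevel sets are bounded. Hence $\Omega_\eta$ is compact. The input $\bar u=G^\dagger(\lambda(\bar s-s)-f)$ is bounded on it. For $\mu_i=0$, convexity gives

$$g_i+J_i\bar u=\lambda\big(k_i(s)+\nabla k_i(s)^\top(\bar s-s)\big)\le\lambda k_i(\bar s)<0.$$

In the affine case $J$ is constant, so the constant-rank condition holds. ∎

In general, saturation cannot be omitted from Theorem 1, even if the actuators are unlimited.

**Example 3.** Let the state be $z\in[-2,2]^3$ together with a point $(\cos\theta,\sin\theta)$ on the unit circle. Take $k=-z$ and $\alpha_i(r)=r$. For $i=1,2,3$, put

$$\theta_i=\theta+\tfrac{2\pi i}3,\qquad Y_i=2+\cos\theta_i,\qquad N_i=\tfrac16Y_i-\sin\theta_i,\qquad P=(Y_1Y_2Y_3)^2.$$

Consider the smooth system

$$\dot\theta=u_2,\qquad \dot z_i=-\chi(z_i)\Big[P+\frac{PN_i}{Y_i^2}+(3+2\sin\theta_i)u_1-z_iY_iu_2\Big].$$

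Since $3+2\sin\theta_i\ge1$, a single input $(-M,0)$ with $M$ large makes all of $\mathcal M$ inward.

On $\mathcal M$ we have $\mu=z$. For $a=0$, controller (3) is characterized by the normal equation $u+J^\top A^{-2}(g+Ju)=0$, that is,

$$u+\sum_iJ_i^\top\frac d{dt}\frac1{z_i}=0.\tag{15}$$

We claim that the following is a closed-loop solution:

$$\theta(0)=0,\qquad u_1=0,\qquad u_2=\dot\theta=e^{\theta/6}P,\qquad z_i=\frac{e^{-\theta/6}}{Y_i}.$$

Along it, $0<z_i\le1$, so $\chi(z_i)=1$. Also $\dot z_i=-PN_i/Y_i^2$ and $z_iY_iu_2=P$, so the dynamics hold. Next,

$$J_i=\big[\,3+2\sin\theta_i\quad -e^{-\theta/6}\,\big],\qquad \frac d{dt}\frac1{z_i}=e^{\theta/6}N_i\dot\theta.$$

The identities $\sum_iN_i=1$ and $\sum_iN_i\sin\theta_i=-3/2$ verify both components of (15).

Since $P\ge1$, the angle tends to infinity at a time $T\le6$. All three slacks tend to zero, the input is unbounded, and the solution cannot be continued. With any compact convex $\mathcal U$ containing $(-M,0)$, Theorem 1 keeps the same system strictly safe for all time.

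## V. Practical Implementation

We now hold the input constant between samples and allow disturbances. We also show how to replace the minimization in (7) by a formula.

### A. Sampling and Disturbances

Let the true dynamics be $\dot s=f(s)+G(s)u+e(t)$, where $e$ is measurable with values in a compact set $\mathcal E$. Assume that $\mathcal S$ remains positively invariant. Choose a locally Lipschitz function $\hat\psi$ with

$$\hat\psi_i(s)\ge\psi_i(s)+\max_{e\in\mathcal E}\nabla k_i(s)^\top e.$$

For $\mathcal E=\{0\}$, this permits the drift clipping $\hat\psi_i=\max(\psi_i,0)$ of [1]. In this section, $g=\hat\psi+\lambda c$, including in Definition 2. Lemmas 1–3 hold for this $g$ with the same proofs.

**Algorithm 1 (sampled controller).** Fix a period $h>0$, a margin $\sigma$, and $x_0\in\Omega^+$. Put $c_0=c(x_0)$. At each time $t_n=nh$:

1. Measure $s(t_n)$ and set $\mu=e^{-\lambda t_n}c_0-k(s(t_n))$.
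2. Receive an action $a_n$.
3. Evaluate (7) with $g+\sigma\mathbf 1$ and a closed convex set $\mathcal U_n$ satisfying $\mathcal U\subset\mathcal U_n\subset\{\|u\|\le M\}$. The default is $\mathcal U_n=\mathcal U$.
4. Hold the resulting input until $t_{n+1}$.

**Theorem 4.** Let Assumptions 1–3 hold in this setting. Suppose that $\alpha_i(r)\ge\ell r$ on $[0,\bar\mu]$ for some $\ell>0$, and that $\|a_n\|\le\bar a$. There are constants $\gamma,\Lambda>0$, independent of $h$, $\sigma$ and $x_0$, with the following property. If

$$\sigma\le\delta\qquad\text{and}\qquad m:=\min\{\sigma,\mu_{\min}(0)\}\ge\Lambda h,$$

then Algorithm 1 is defined for all time, and for all such actions and disturbances,

$$k_i(s(t))\le e^{-\lambda t}c_{0,i}-\gamma m\qquad\text{for all }i\text{ and }t\ge0.\tag{16}$$

*Proof.* Define $\mu(t)=e^{-\lambda t}c_0-k(s(t))$ also between samples, and write $W=W_\sigma$. Constants may now depend on $\bar a$, $M$, $\ell$ and $\mathcal E$. The lower bound on $\alpha_i$ gives $y_i(r)\le C/r$. Together with (10), this yields constants $0<b_1\le b_2$ such that

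$$b_1/\mu_{\min}\le W\le b_2/\mu_{\min}\qquad\text{on }\Omega^+.\tag{17}$$

*Step 1: motion during one period.* Suppose that $x(t_n)\in\Omega^+$ and $\min\{\sigma,\mu_{\min}(t_n)\}\ge\Lambda_0h$, where $\Lambda_0$ is a large constant. Quantities without a time argument are evaluated at $t_n$. Put

$$d_i=\alpha_i\nu_i+\sigma/2=-g_i-J_iu-\sigma/2.$$

There is a constant $C_1$ that bounds $|d_i|$ and also bounds $\|\dot x\|$ while $x(t)\in\Omega$. The path can leave $\Omega$ only after a slack reaches zero. If $\Lambda_0\ge2C_1$, it therefore stays in $\Omega^+$ during the period, with $\mu_i(t)\ge\mu_i/2$.

By the choice of $\hat\psi$ and Lipschitz continuity,

$$\dot\mu_i(t)\ge-g_i(x(t))-J_i(s(t))u\ge-g_i-J_iu-C_2h\ge d_i,$$

provided $\Lambda_0\ge2C_2$. Hence, for $0\le\tau\le h$,

$$\mu_i(t_n+\tau)\ge\mu_i+\tau d_i\ge\mu_i/2.$$

*Step 2: change of $W$.* The function $y_i$ is decreasing. On $[\mu_i/2,\bar\mu]$, its derivative has Lipschitz constant at most $16L/(\ell\mu_i)^3$. We also have

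$$\frac\tau{\mu_i}\le\frac1{\Lambda_0},\qquad \frac{d_i^2}{\mu_i^2}\le\frac{L^2d_i^2}{\alpha_i^2}\le C\Big(\nu_i^2+\frac\sigma{\alpha_i^2}\Big).$$

Taylor's formula gives

$$y_i(\mu_i(t_n+\tau))\le y_i(\mu_i)-\tau\frac{\nu_i}{\alpha_i}-\frac{\tau\sigma}{2\alpha_i^2}+\frac{C\tau}{\Lambda_0}\Big(\nu_i^2+\frac\sigma{\alpha_i^2}\Big).$$

Multiply by $w_i-\sigma\in[\delta,C]$, sum over $i$, and apply Lemma 3. Write $W^{(n)}=W(x(t_n))$. The change of the weights during the period contributes at most $C\tau\sum_iy_i(\mu_i/2)\le C\tau W^{(n)}$. Thus

$$W(x(t_n+\tau))\le W^{(n)}+\tau\Big[CW^{(n)}-\Big(\frac12-\frac C{\Lambda_0}\Big)\|\nu\|^2-\Big(\frac\delta2-\frac C{\Lambda_0}\Big)\sigma\sum_i\alpha_i^{-2}\Big],$$

with $C$ independent of $\Lambda_0$. Fix $\Lambda_0$ so large that the two parentheses are at least $0$ and $\delta/4$, respectively. By (17), $\sum_i\alpha_i^{-2}\ge(W^{(n)})^2/(Lb_2)^2$. Hence there are constants $C_3,b_3>0$ such that

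$$W(x(t_n+\tau))\le W^{(n)}+\tau W^{(n)}\big(C_3-b_3\sigma W^{(n)}\big).\tag{18}$$

*Step 3: induction.* Set

$$b_4=\max\{b_2,\,2C_3/b_3\},\qquad \gamma=b_1/b_4\le1,\qquad \Lambda=\max\{\Lambda_0/\gamma,\,C_3\delta\},\qquad W^*=b_4/m.$$

Then $W(x_0)\le W^*$ and $C_3h\le1$. Suppose that $x(t_n)\in\Omega^+$ and $W^{(n)}\le W^*$. By (17), $\mu_{\min}(t_n)\ge\gamma m\ge\Lambda_0h$. Also $\sigma\ge m\ge\Lambda_0h$, so (18) applies.

If $W^{(n)}\ge W^*/2$, the parenthesis in (18) is nonpositive. Otherwise, (18) gives $W\le2W^{(n)}\le W^*$. In both cases $W\le W^*$ throughout the period. By induction and (17), $\mu_{\min}(t)\ge\gamma m$ for all $t$, which is (16). ∎

*Remark 4.* Take $h\le\delta/\Lambda$ and $\sigma=\Lambda h$. If $k(s(0))\le-\Lambda h\mathbf 1$, we can choose $c_0=0$, and no constraint is ever violated, including between samples. From any other initial point allowed by the theorem, (16) gives permanent safety after a finite time. Both the linear and the exponential slack functions of [1] satisfy the required lower bound.

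### B. Saturation in Closed Form

**Corollary 2.** Let the hypotheses of Theorem 4 hold with $\mathcal U=\{\|u\|\le r\}$ and $M=\sqrt U\,r$. At each sample, take an orthogonal matrix $Q$ that diagonalizes $H$, compute $u^*$ from (6) with $g+\sigma\mathbf 1$, and apply

$$u=Q\,\operatorname{clip}_{[-r,r]}\big(Q^\top u^*\big),$$

where the clipping acts on each coordinate. Then $\|u\|\le\sqrt U\,r$ and (16) holds.

*Proof.* The cube $\mathcal U_n=Q[-r,r]^U$ contains $\mathcal U$ and lies in the ball of radius $M$. In the coordinates $Q^\top u$, problem (7) on this cube separates into scalar problems. Clipping solves each of them. ∎

The matrix $Q$ is already available from computing $H^{-1/2}$. This version therefore needs neither a rank assumption nor an optimization solver, at the price of a factor $\sqrt U$ in the input bound.

### C. Order of the Margin

Neither the margin nor the initial clearance in Theorem 4 can be of smaller order than $h$ for Algorithm 1. In both examples, $\mathcal E=\{0\}$, $\hat\psi=\psi$, $c_0=0$ and $\sigma\le1/2$.

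**Example 4.** Take $\dot s=u$ in the plane, $k=(\|s\|^2-1)/2$, $\alpha(r)=r$ and $\mathcal U=\{\|u\|\le2\}$. Let each action be a unit vector orthogonal to $s$. Then $u^*=a-\sigma s/(\mu^2+\|s\|^2)$. Since $\mu^2+\|s\|^2=(1+\|s\|^2)^2/4$, its norm is at most $1+2\sigma$, so it is not saturated. Each period changes $k$ by

$$h\,s^\top u+\tfrac12h^2\|u\|^2\ge h(h/2-\sigma).$$

If $\sigma<h/2$, the boundary is reached in finitely many steps. In particular, without a margin this happens at every sampling rate.

**Example 5.** In Example 2, start at $z_1=z_2=r\le1$ with $a=0$. The first input is $u=-2\sigma/(r^2+2)\ge-\sigma$. If $r<(1-\sigma)h$, the first constraint is violated within the first period.

## VI. Discussion and Conclusions

### A. Connections to Control Barrier Functions

A CBF filter bounds the rate of approach to each constraint by a function of its slack. Example 2 shows that ATACOM obeys no such bound near dependent constraints. Its safety is collective: one slack can shrink quickly only while the weighted sum $W_0$ remains controlled. The function $W_0$ acts as a reciprocal barrier for the closed loop, although the controller never evaluates it. Because (7) minimizes over a fixed set, the feedback is locally Lipschitz for $\mu>0$ without any condition on active rows.

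### B. Limitations

The results require positive initial slacks, as [1, Algorithm 2] also enforces, and the Lipschitz constant of the feedback need not stay bounded as slacks vanish. We assume exact state measurements and do not treat equality constraints. The constants $\delta$, $\gamma$ and $\Lambda$ depend on the map in Lemma 2, and we have not optimized them. Designing constraints that satisfy the inward condition for a given robot remains a separate problem. No experiments are reported.

### C. Conclusions

Once ATACOM is saturated in its own metric, its rank assumption can be replaced by the inward condition. On the manifold, this condition is necessary for any controller that tolerates a gradual tightening of the constraints. Saturation enforces actuator limits and prevents a finite-time failure of the original formula. Under the additional hypotheses of Theorem 4, the same estimate gives zero violation with sampling and disturbances.
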